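# Hedging Against Every Scenario: A 13/4-Approximation for Two-Stage Metric Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravi and Sinha round the linear relaxation of two-stage metric uncapacitated facility location within a factor of 8, and their solution meets this bound in all scenarios at once. The best published factor that we know for such a guarantee is 5. We lower it to 13/4 with a deterministic polynomial-time algorithm, for arbitrary non-negative demands and opening costs in both stages. When the scenarios are listed explicitly, this gives a 13/4-approximation for the worst-case cost, for conditional value-at-risk, and for the worst expectation over a given polytope of distributions.

If all facilities available in the first stage have the same first-stage cost, we obtain the factor 3, which is optimal for the worst-case cost unless P = NP. For the expected cost alone smaller ratios are known, and we do not improve them.

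## 1. Introduction

A planner who builds facilities before demand is known will face only one of the possible futures. A plan that is good on average may be poor in that future. It is therefore useful to know how well a single plan can do in every scenario.

The 8-approximation of Ravi and Sinha [16, Theorem 6] for stochastic facility location gives one answer. Their theorem is stated for the expected cost, but its proof bounds the first stage and each scenario separately. Later algorithms with much smaller ratios gave up this property. Their bounds are averages, taken over the scenarios or over the algorithm's random choices.

This paper improves the factor of Ravi and Sinha while keeping their guarantee in every scenario. The new factor is within 1/4 of a hardness bound in general, and it meets that bound when first-stage costs are uniform.

## 2. Background

### 2.1. Two-stage model

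There are facilities $F$, clients $D$, and a metric $c$ on $F\cup D$, in which zero distances are allowed. Opening facility $i$ costs $f_i^0$ in the first stage and $f_i^k$ in scenario $k=1,\dots,m$. These costs lie in $[0,\infty]$, with $\infty$ meaning that the facility is unavailable. Client $j$ has demand $d_j^k\ge0$ in scenario $k$.

Write $c(j,S)=\min_{i\in S}c_{ij}$, with $c(j,\emptyset)=\infty$. Also write $f^k(S)=\sum_{i\in S}f_i^k$ and $a^+=\max\{a,0\}$, and put $0\cdot\infty=0$. A solution consists of a first-stage set $S$ and recourse sets $T_1,\dots,T_m$. Its cost in scenario $k$ is

$$\mathrm{cost}_k=f^0(S)+f^k(T_k)+\sum_j d_j^k\,c(j,S\cup T_k).$$

We assume that some solution has finite cost in every scenario.

### 2.2. Mathematical formulation

A *fractional solution* is a pair $(x,y)\ge0$ in which variables of infinite cost are zero and

$$\sum_i x_{ij}^k=1,\qquad x_{ij}^k\le y_i^0+y_i^k\qquad\text{for all } i \text{ and all } j,k \text{ with } d_j^k>0. \tag{LP}$$

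Its cost in scenario $k$ is $V_k=A+B_k+C_k$, where

$$A=\sum_i f_i^0y_i^0,\qquad B_k=\sum_i f_i^ky_i^k,\qquad C_k=\sum_{i,j}d_j^kc_{ij}x_{ij}^k .$$

### 2.3. Approximation in every scenario

A *scenario-wise $\rho$-rounding* turns any fractional solution into one integer solution with $\mathrm{cost}_k\le\rho V_k$ for all $k$.

Such a rounding serves many objectives. Let $P$ be a non-empty polytope of probability distributions on the scenarios, given by explicit linear inequalities. We write $\mathrm{SFL}(P)$ for the problem of minimizing

$$\max_{p\in P}\ \sum_k p_k\,\mathrm{cost}_k .$$

When $P$ is a single point, this is the problem of [16]. When $P$ contains all distributions, the objective is the worst-case cost $\max_k\mathrm{cost}_k$, and the problem is called *demand-robust*. When $P$ consists of the distributions with $p_k\le\bar p_k/\beta$, the objective is the conditional value-at-risk: the mean cost over the worst $\beta$ fraction of outcomes under $\bar p$.

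### 2.4. Literature review

For the expected cost, the ratio 8 was improved by Shmoys and Swamy [17], by Byrka and Srinivasan [1] to 2.2975, and by Cai, Yang and Tang [2] to 2.206. See also the ratio 1.86 of Ye and Zhang [19], stated for dynamic facility location. Without uncertainty, the lower bound 1.463… of Guha and Khuller [5] has recently been matched up to an arbitrary $\varepsilon>0$ (see [8]).

The papers [1, 2] also give factors below 2.5 for each fixed scenario, in expectation over the random choices of the algorithm. These do not yield one solution that is good in all scenarios, a distinction discussed in [1, Section 3.6].

Hershkowitz, Ravi and Singla [10] use the fact that the rounding of [16] is scenario-wise. Dhamdhere, Goyal, Ravi and Singh [3] introduced the demand-robust model and obtained the factor 5 for facility location. We know of no smaller published factor for this two-stage problem. Without a recourse stage, filtering [13, 18] gives the factor 4, as used for fair facility location by Gupta, Moondra and Singh [6].

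Also in a single stage, Harris et al. [9] turn a distribution over sets of $K$ facilities into one set of at most $3K$ facilities that serves each client within three times its expected distance. Their result counts facilities and does not allow unequal costs.

### 2.5. Our results

Figure 1 lists our factors for scenario-wise rounding. They carry over to $\mathrm{SFL}(P)$ for every $P$. The hardness column refers to the worst-case objective. Demands and second-stage costs are arbitrary in both rows.

| First-stage costs | Ravi and Sinha [16] | Previous [3] | This paper | Hardness |
|---|---|---|---|---|
| Arbitrary | 8 | 5 | **13/4** (Theorems 1, 2) | $3-\varepsilon$ (Theorem 4) |
| Uniform | 8 | 5 | **3** (Theorem 3) | $3-\varepsilon$ (Theorem 4) |

**Fig. 1.** Summary of results

Both algorithms choose $S$ from $y^0$, $f^0$ and the metric alone. Their bounds therefore also hold for scenarios that were not listed when $S$ was chosen. Roundings of this kind originate in [17] and are an ingredient of the black-box framework of Linhares and Swamy [14].

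## 3. Facility location

### 3.1. Definition

We first isolate the property that a first-stage set needs. Fix the vector $y^0$, and abbreviate $y=y^0$ and $f=f^0$.

For a client $j$, scan the facilities in non-decreasing order of distance from $j$. Take each $z_{ij}\in[0,y_i]$ as large as possible, subject to $\sum_i z_{ij}\le1$. For $r\ge0$ define

$$g_j(r)=r-\sum_i z_{ij}(r-c_{ij})^+ .$$

This is the cost of serving $j$ fractionally from $y$ when any unserved fraction pays the penalty $r$. The function $g_j$ is continuous, piecewise linear, non-decreasing and concave, with $g_j(0)=0$. Hence $g_j(r)/r$ is non-increasing. Since $z$ uses the nearest facilities first,

$$g_j(r)\le r-\sum_i x_i(r-c_{ij})^+\qquad\text{whenever } 0\le x_i\le y_i \text{ and } \sum_i x_i\le1. \tag{1}$$

Call a set $S$ **$\rho$-adequate** if, for every client $j$,

$$a\le\rho\,g_j(a/2)\qquad\text{for all real } a \text{ with } 0\le a\le c(j,S).$$

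### 3.2. History and non-triviality of the problem

Earlier scenario-wise roundings lose in two places. First, they commit each client-scenario pair to one stage. Second, they pay for an open facility with a ball of fractional mass $\alpha$ that is disjoint from all other paying balls. The second step alone gives the factors $1/\alpha$ for opening and $3/(1-\alpha)$ for service, and the larger of these is at least 4.

Adequacy removes the first loss. We show that any adequate set can be completed, with no further loss, by the greedy algorithm of Jain et al. [12].

To get below 4 we give up disjointness. Every fractional facility holds a budget, which it releases in parts as the clients near it are served. The main step is to prove that some facility can always be bought with the budget that its own opening releases. Potential arguments for sequential rounding are familiar (see Young [20]), and our radii resemble those of Mettu and Plaxton [15]. The potential used here and its analysis in Lemmas 3 and 4 are, to our knowledge, new.

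### 3.3. Recourse algorithm

**Lemma 1.** *Given a $\rho$-adequate set $S$ and a scenario $k$, one can find in polynomial time a set $T_k$ such that*

$$f^k(T_k)+\sum_j d_j^k\,c(j,S\cup T_k)\le\rho\,\bigl(\tfrac12B_k+C_k\bigr)$$

*for every $(x^k,y^k)$ that satisfies (LP) together with $y^0$.*

*Proof.* The algorithm and inequality (3) below are from [12]. We include the argument because we need it with demands and with $S$ already open. Discard the clients of zero demand, and write $d_j=d_j^k$.

Start with the open set $O=S$, and let a time $\tau$ increase from 0. Put $b_j=\min\{\tau,c(j,O)\}$, and call $j$ *active* while $\tau<c(j,O)$. Whenever an unopened facility $i$ satisfies $\sum_j d_j(b_j-c_{ij})^+=f_i^k$, add it to $O$ and recompute the $b_j$. Facilities are added one at a time. Stop when no client is active, and return $T_k=O\setminus S$. Let $a_j$ be the time at which $j$ ceases to be active, so that $a_j\le c(j,S)$.

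The process ends after polynomially many events if $S\ne\emptyset$ or some $f_i^k$ is finite. The remaining case cannot occur when there is positive demand. Indeed, $y^k=0$ makes $g_j$ bounded by (1), which contradicts the adequacy of $S=\emptyset$.

The quantity $f^k(O\setminus S)+\sum_jd_jb_j$ does not change when a facility opens. Between openings it grows at a rate equal to the total active demand. Therefore

$$f^k(T_k)+\sum_jd_j\,c(j,S\cup T_k)=\sum_jd_ja_j. \tag{2}$$

We claim that every facility $i$ satisfies

$$\sum_jd_j(a_j-2c_{ij})^+\le f_i^k. \tag{3}$$

Let $Q=\{j:a_j>2c_{ij}\}$, which we may assume is non-empty, and let $\Delta=\sum_{j\in Q}d_j$. At all times $\sum_ld_l(b_l-c_{il})^+\le f_i^k$.

Fix $j\in Q$ and a time $\tau<a_j$. If $a_l\ge a_j$, then $b_l=\tau$. For any other $l$, the bound $c(j,O)>\tau$ and the triangle inequality give $b_l\ge\tau-c_{ij}-c_{il}$. Letting $\tau$ tend to $a_j$, we get

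$$f_i^k\ge\sum_{l\in Q}d_l(a_j-c_{il})-\sum_{l\in Q:\,a_l<a_j}d_l(c_{ij}+c_{il}).$$

Multiply by $d_j$ and sum over $j\in Q$. Each unordered pair occurs at most once in the last term, so that term contributes at most $\Delta\sum_{j\in Q}d_jc_{ij}$. Dividing by $\Delta$ proves (3).

Finally, apply (1) with $x_i=\min\{x_{ij}^k,y_i\}$. Since $x_{ij}^k-x_i\le y_i^k$ and $\sum_ix_{ij}^k=1$,

$$g_j(a_j/2)\le\sum_ic_{ij}x_{ij}^k+\sum_iy_i^k\,(a_j/2-c_{ij})^+ .$$

Together with (3), this gives $\sum_jd_jg_j(a_j/2)\le C_k+\frac12B_k$. Adequacy gives $a_j\le\rho\,g_j(a_j/2)$, and (2) completes the proof. ∎

### 3.4. First-stage algorithm

Fix $\delta>0$ such that $9\delta/4$ is smaller than every positive client-facility distance. Its only purpose is to keep all radii positive. Define

$$r_j=\min\{r\ge\delta:\ g_j(r)\le\tfrac9{13}r\},$$

with $r_j=\infty$ if there is no such $r$. A client $j$ is *waiting* for a set $S$ if $r_j<\infty$ and $c(j,S)>\frac94r_j$.

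**Lemma 2.** *If no client is waiting for $S$, then $S$ is $\frac{13}4$-adequate.*

*Proof.* If $r_j=\delta$, then $c(j,S)=0$ and there is nothing to check. Otherwise $g_j(r)>\frac9{13}r$ for $\delta\le r<r_j$. By concavity and continuity, $g_j(r)\ge\frac9{13}r$ for every real $r\in[0,r_j]$. If $0\le a\le c(j,S)$, then $4a/9\le r_j$, and so $g_j(a/2)\ge g_j(4a/9)\ge4a/13$. ∎

For a client with $r_j<\infty$, define the *closeness* of facility $i$ to $j$ as $w_{ij}=4(1-c_{ij}/r_j)$. We use the non-decreasing function

$$\varphi(w)=\begin{cases}0&w\le0,\\ w/(2-w)&0\le w\le1,\\ 1&w\ge1.\end{cases}$$

The *level* $\lambda_i(S)$ of facility $i$ is the maximum of $\varphi(w_{ij})$ over the clients $j$ waiting for $S$. It is 0 if there are none. The potential is

$$\Psi(S)=\tfrac{13}4\sum_if_iy_i\,\lambda_i(S).$$

The algorithm is as follows.

1. Set $S=\emptyset$.
2. While some client is waiting:
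   (a) Take a waiting client $j$ with smallest $r_j$, and let $N=\{i:z_{ij}>0,\ c_{ij}<r_j\}$.
   (b) Add to $S$ a facility $h\in N$ that minimizes $f_h+\Psi(S\cup\{h\})$.
3. Open $S$ in the first stage.

The set $N$ is non-empty because $g_j(r_j)<r_j$. After step 2(b) the client $j$ is no longer waiting, so there are at most $|D|$ iterations.

The analysis rests on one inequality. For $w,w'\in(0,4]$ define the non-negative functions

$$\theta(w,w')=\min\Bigl\{1,\frac{\varphi(3-w-w')}{\varphi(\min\{w,w'\})}\Bigr\},\qquad L(w)=1-\frac{|w-1|}3,\qquad J(w)=\frac{4-w}{3w}.$$

**Lemma 3.** *If $W$ and $W'$ are independent and identically distributed on a finite subset of $(0,4]$, then*

$$E[\theta(W,W')]\le E[L(W)]\;E[J(W)].$$

*Proof.* We construct a function $\sigma$ such that, for all $w,w'\in(0,4]$,

$$\theta(w,w')\le H(w,w'):=\tfrac12\bigl(L(w)J(w')+J(w)L(w')\bigr)-\sigma(w)\sigma(w'). \tag{4}$$

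This suffices, because $E[H(W,W')]=E[L]\,E[J]-(E[\sigma])^2$.

For $t\ge0$ put $\eta(t)=\varphi(1-t)=(1-t)^+/(1+t)$. This function is convex, and

$$\eta(t+t')\le\eta(t)\,\eta(t'). \tag{5}$$

Indeed, (5) is trivial if $t+t'\ge1$. Otherwise its right side equals $\frac{1-t-t'+tt'}{1+t+t'+tt'}$, which is at least $\frac{1-t-t'}{1+t+t'}$.

Let $\ell(w)=\varphi(2-w)$. Thus $\ell(w)=1$ for $w\le1$, and $\ell(1+t)=\eta(t)$. Direct calculation gives

$$L(w)J(w)=\frac{9-s^2}{9(1-s)}\ge1+s\qquad(w=1-s,\ 0\le s<1),$$

$$L(w)J(w)=\frac{(3-t)^2}{9(1+t)}\qquad(w=1+t,\ 0\le t\le3),$$

$$L(w)J(w)-\ell(w)^2=\frac{t(21-14t+t^2)}{9(1+t)^2}\ge\frac{8t}{9(1+t)^2}\qquad(w=1+t,\ 0\le t\le1). \tag{6}$$

Since $\ell(w)=0$ for $w\ge2$, we may define

$$\sigma(w)=\begin{cases}-\sqrt{1-w}&w\le1,\\ \sqrt{L(w)J(w)-\ell(w)^2}&w\ge1.\end{cases}$$

Then $\ell^2+\sigma^2\le LJ$ on $(0,4]$. By symmetry, three cases cover (4).

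*Case 1: $w,w'\le1$, or $w,w'\ge1$.* Here $\theta(w,w')\le\ell(w)\ell(w')$. This is trivial in the first situation and is (5) in the second. The AM–GM and Cauchy–Schwarz inequalities give

$$\tfrac12\bigl(L(w)J(w')+J(w)L(w')\bigr)\ge\sqrt{L(w)J(w)}\sqrt{L(w')J(w')}\ge\ell(w)\ell(w')+\sigma(w)\sigma(w'),$$

which proves (4).

In the other two cases, $w=1-s$ and $w'=1+t$ with $s,t>0$. Then

$$H=\frac{3-t}6\Bigl(\frac{1-s/3}{1+t}+J(w)\Bigr)+\sqrt s\;\sigma(w'). \tag{7}$$

*Case 2: $t\le1$.* Using $J(w)\ge1+4s/3$ and (6) in (7), we obtain

$$H\ge G(s):=\frac{3-t}6\Bigl(\frac{2+t}{1+t}+s\Bigr)+\frac{\sqrt{8st}}{3(1+t)}.$$

For fixed $t$, the function $G$ is increasing and concave, and

$$G(0)=\frac{6+t-t^2}{6(1+t)}\ge\eta(t),\qquad G(t/2)=1+\frac{t(1-t)}{12}\ge1.$$

If $s\ge t/2$, then $\theta\le1\le G(s)$. If $s\le t/2$, then (5) gives

$$\theta\le\frac{\eta(t-s)}{\eta(s)}\le\eta(t-2s).$$

The function $s\mapsto\eta(t-2s)$ is convex and is at most $G$ at both ends of $[0,t/2]$. It is therefore at most $G$ on the whole interval.

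*Case 3: $t>1$.* Put $v=2-t=3-w'$, so that $v<1$. If $v\le w$, then $\theta=0$, and $H\ge0$ by (7). So assume $w<v$, and let $u=v/w>1$. Since $\varphi(x)/x$ increases on $(0,1]$,

$$\theta=\min\Bigl\{1,\frac{\varphi(v-w)}{\varphi(w)}\Bigr\}\le\min\{1,u-1\}.$$

Now $3-t=1+v$ and $1+t<3$, so $\sigma(w')\ge(1+v)/(3\sqrt3)$. Substituting $J(w)=\frac4{3w}-\frac13$ in (7) gives

$$H\ge(1+v)\Bigl(\frac2{9w}-\frac s{54}+\frac{\sqrt s}{3\sqrt3}\Bigr)\ge(1+v)\Bigl(\frac2{9w}+\frac{\sqrt s}6\Bigr)\ge\frac{4u}9+\frac{\sqrt s}6 .$$

The second step uses $s\le\sqrt s$ and $\frac1{3\sqrt3}\ge\frac{10}{54}$. The third uses $1+v\ge\max\{2v,1\}$.

If $u\le9/5$, then $H\ge4u/9\ge u-1$. If $u>9/5$, then $w=v/u<5/9$, so $\sqrt s>2/3$ and $H\ge(4u+1)/9$. This is at least $u-1$ when $u\le2$, and at least 1 when $u\ge2$. Hence (4) holds. ∎

**Lemma 4.** *In every iteration, some $h\in N$ satisfies $f_h\le\Psi(S)-\Psi(S\cup\{h\})$.*

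*Proof.* Let $j$ be the client chosen in step 2(a). For $i\in N$ write $w_i=w_{ij}\in(0,4]$.

We first bound the fall in the levels. Let $i,h\in N$, and let $l$ be a client waiting for $S\cup\{h\}$. Then $r_l\ge r_j$ and $c_{hl}>\frac94r_l$. Since $c_{il}\ge c_{hl}-c_{hj}-c_{ij}$,

$$w_{il}\le4-9+\frac{4(c_{hj}+c_{ij})}{r_l}\le-5+(4-w_h)+(4-w_i)=3-w_i-w_h .$$

Thus $\lambda_i(S\cup\{h\})\le\varphi(3-w_i-w_h)$, while $\lambda_i(S)\ge\varphi(w_i)$. No level ever increases, so

$$\lambda_i(S)-\lambda_i(S\cup\{h\})\ge\bigl(\varphi(w_i)-\varphi(3-w_i-w_h)\bigr)^+\ge\varphi(w_i)\,K_{ih}, \tag{8}$$

where $K_{ih}=1-\theta(w_i,w_h)$ is symmetric and non-negative.

By the definition of $r_j$,

$$\sum_{i\in N}z_{ij}w_i=4\bigl(1-g_j(r_j)/r_j\bigr)\ge\tfrac{16}{13}.$$

Multiplying the $z_{ij}$, $i\in N$, by a suitable common factor of at most $13/4$ therefore gives numbers $\mu_i>0$ with

$$\mu_i\le\tfrac{13}4y_i,\qquad\sum_{i\in N}\mu_i\le\tfrac{13}4,\qquad\sum_{i\in N}\mu_iw_i=4 .$$

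Put $\nu_i=\mu_i\varphi(w_i)$. By (8), opening $h$ lowers $\Psi$ by at least $\sum_{i\in N}K_{ih}\nu_if_i$. If the lemma fails, then

$$f_h>\sum_{i\in N}K_{ih}\nu_if_i\qquad\text{for all }h\in N. \tag{9}$$

In particular, every $f_h$ with $h\in N$ is positive. It is also finite, because $y_h>0$.

The numbers $\pi_i=\mu_iw_i/4$ form a probability distribution on $N$. Let $W$ and $W'$ be the closeness values of two independent samples from it. Put $X_i=\nu_if_i/\pi_i>0$. Multiply (9) by $\pi_h/X_h$ and sum over $h$:

$$\sum_h\frac{\pi_h^2}{\nu_h}>\sum_{i,h}K_{ih}\pi_i\pi_h\frac{X_i}{X_h}\ge\sum_{i,h}K_{ih}\pi_i\pi_h=1-E[\theta(W,W')].$$

The second inequality pairs $(i,h)$ with $(h,i)$ and uses $X_i/X_h+X_h/X_i\ge2$. On the left side,

$$\frac{\pi_h}{\nu_h}=\frac{w_h}{4\varphi(w_h)}=\frac{1+|w_h-1|}4=1-\tfrac34L(w_h).$$

Hence $E[\theta(W,W')]>\frac34E[L(W)]$. However,

$$E[J(W)]=\tfrac13\Bigl(\sum_{i\in N}\mu_i-1\Bigr)\le\tfrac34,$$

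so this contradicts Lemma 3. ∎

**Theorem 1.** *Two-stage metric facility location has a deterministic polynomial-time scenario-wise $\frac{13}4$-rounding. The set $S$ depends only on $c$, $f^0$ and $y^0$, and for every scenario $k$,*

$$f^0(S)\le\tfrac{13}4A,\qquad f^k(T_k)+\sum_jd_j^k\,c(j,S\cup T_k)\le\tfrac{13}8B_k+\tfrac{13}4C_k .$$

*Proof.* By Lemma 4, $f(S)+\Psi(S)$ never increases. Initially it is at most $\frac{13}4A$, and $\Psi\ge0$ throughout. This proves the first bound. The final set is $\frac{13}4$-adequate by Lemma 2, so Lemma 1 gives the second.

Each finite $r_j$ either equals $\delta$ or solves a linear equation on one piece of $g_j$. All numbers used by the algorithm are therefore rationals of polynomial size. ∎

**Theorem 2.** *For explicitly listed scenarios, $\mathrm{SFL}(P)$ has a deterministic polynomial-time $\frac{13}4$-approximation algorithm.*

*Proof.* Write $P=\{p\ge0:Mp\le b\}$. By duality,

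$$\max_{p\in P}\sum_kp_kV_k=\min\{b^{\top}u:\ M^{\top}u\ge V,\ u\ge0\}.$$

Minimizing this over all fractional solutions is a linear program of polynomial size, and its value is a lower bound on the optimum. Round an optimal solution by Theorem 1. Then $\sum_kp_k\,\mathrm{cost}_k\le\frac{13}4\sum_kp_kV_k$ for every $p\in P$. ∎

**Extensions.** Suppose that each scenario has its own budget, and add to (LP) the constraints that each $V_k$ is within its budget. If this program is infeasible, no solution meets the budgets. Otherwise Theorem 1 gives one solution that is within $13/4$ times every budget.

## 4. Uniform first-stage costs

**Problem definition.** Assume now that all finite first-stage costs $f_i^0$ are equal. Demands and second-stage costs remain arbitrary.

**Algorithm.** With equal costs, a client may open its nearest facility at no extra charge. We use the clustering idea behind the single-stage result of Harris et al. [9]. What we add is that the resulting set is 3-adequate, so that the recourse stage loses nothing further.

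**Theorem 3.** *If all finite first-stage costs are equal, Theorems 1 and 2 hold with $3$ and $\frac32$ in place of $\frac{13}4$ and $\frac{13}8$.*

*Proof.* By Lemma 1, it suffices to find a 3-adequate set $S$ within the support of $y$ such that $|S|\le3\sum_iy_i$. If $\sum_iy_i<1/3$, then $g_j(r)\ge2r/3$ for all $j$ and $r$, and $S=\emptyset$ works.

Otherwise, let $e_j$ be the distance from $j$ to the support of $y$. Let $q_j\ge e_j$ be the least radius such that the ball $N_j=\{i:c_{ij}\le q_j\}$ has $y$-mass at least $1/3$. Scan the clients in non-decreasing order of $q_j+e_j$. Select $j$ if $N_j$ is disjoint from the balls of all clients selected earlier. In that case, add to $S$ the facility in the support of $y$ nearest to $j$. Disjointness gives $|S|\le3\sum_iy_i$.

Every ball $N_j$ meets the ball of a selected client $l$, possibly $j$ itself, with $q_l+e_l\le q_j+e_j$. Hence

$$c(j,S)\le q_j+q_l+e_l\le2q_j+e_j .$$

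Less than $1/3$ of a unit of mass lies at distance below $q_j$ from $j$, and none lies at distance below $e_j$. So, for $v=q_j+e_j/2$,

$$g_j(v)\ge g_j(q_j)\ge q_j-\tfrac13(q_j-e_j)=\tfrac23v .$$

If $a\le c(j,S)$, then $a/2\le v$, and concavity gives $g_j(a/2)\ge a/3$. ∎

**Hardness.** The matching bound adapts the standard construction with distances 1 and 3, as used for the $k$-supplier problem [11].

We need the following theorem of Dinur, Guruswami, Khot and Regev [4], in the form stated in [7, Theorem 5]. For every fixed integer $\kappa\ge3$ and every $\varepsilon>0$, it is NP-hard to distinguish the following two kinds of $\kappa$-uniform hypergraphs on $n$ vertices:

- those that have a vertex cover of size at most $(1+\varepsilon)n/(\kappa-1)$;
- those in which every vertex cover has size at least $(1-\varepsilon)n$.

**Theorem 4.** *For every constant $\rho<3$, it is NP-hard to approximate the worst-case cost within $\rho$, even when all first-stage costs are equal. Consequently, no deterministic polynomial-time scenario-wise $\rho$-rounding exists unless P = NP.*

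*Proof.* Apply the theorem above with $\varepsilon=1/2$ and a large $\kappa$. The facilities are the vertices, each with first-stage cost $6/n$ and second-stage cost 3. The clients are the hyperedges. A client is at distance 1 from its own vertices and at distance 3 from the other vertices. Two distinct facilities, or two distinct clients, are at distance 2. These distances form a metric. For each client there is one scenario, in which that client has demand 1 and all others have demand 0.

If there is a vertex cover of size at most $3n/(2(\kappa-1))$, opening it in the first stage gives worst-case cost at most $1+9/(\kappa-1)$.

Suppose instead that every vertex cover has size at least $n/2$. If $S$ is a cover, it costs at least 3. If it is not, the scenario of an uncovered hyperedge pays at least 3, either to open a facility or for service. The ratio between the two cases tends to 3 as $\kappa$ grows.

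The statement about rounding follows from the proof of Theorem 2. ∎

## 5. Conclusion

The guarantee of Ravi and Sinha for two-stage metric facility location holds in every scenario with the factor $13/4$ in place of 8. With uniform first-stage costs, the best polynomial-time ratio for the worst-case cost is exactly 3 unless P = NP.

We have not determined the best factor for arbitrary first-stage costs. The estimates in Lemma 4 are tight for a client with mass $1/13$ at closeness 4 and mass $12/13$ at closeness 1, so a further improvement should begin with clients of this kind.
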